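\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theo}{Theorem}[section]
\newtheorem{Lem}{Lemma}[section]
\newtheorem{Def}{Definition}[section]
\newtheorem{Rem}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\renewcommand{\Re}{\operatorname{Re}}

\begin{document}

\title{Hidden Markov Mixture Autoregressive Models:\\
Explosive Regimes and the Stability Region}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A hidden Markov mixture of autoregressions can have bounded variance although one of its regimes is explosive. We determine exactly which explosive regimes can occur, at every order. Suppose that the visits to the remaining regimes form a renewal process, as they do in every model with two regimes, and let $f$ be the generating function of the time between visits. A regime with simple explosive roots $\lambda_1,\dots,\lambda_n$ and no unit root can be completed to a stable model if and only if each $f(|\lambda_i|^2)$ is finite and the matrix with entries $1/(f(\lambda_i\bar\lambda_j)-1)$ exists and is positive definite. Repeated and unit roots are also covered. When the condition fails, nonlinear dynamics in the remaining regimes cannot keep the variance bounded either. When it holds, we find the least stabilizing correction in closed form. The same criterion decides mean square stabilizability of single-input linear systems under two-state Markov packet losses. Finally, for any irreducible transition matrix, we map the whole stability region onto a box by means of regime-wise partial autocorrelations.
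\end{abstract}

\section{Introduction}

The stability of a linear autoregression can be read from the roots of its characteristic polynomial, or from its partial autocorrelations, which range freely over a cube \cite{BNS}. One explosive root makes the variance grow geometrically. A linear model therefore cannot describe a series that has explosive episodes and yet is stable in the long run.

Models with several regimes can. They include the Markov switching models of Hamilton \cite{Hamilton}, the mixture transition models of Le, Martin and Raftery \cite{LMR}, and the mixture autoregressive (MAR) model of Wong and Li \cite{WL}. Explosive regimes are used, for example, to represent collapsing bubbles \cite{HPS}. Alizadeh and Rezakhah \cite{AR} studied the hidden Markov mixture autoregressive model, HM-MAR$(K,p)$, with $K$ regimes of order $p$. For $p=1$ they examined the limiting moments and stressed that explosive components are compatible with stability. They proposed general order for further work.

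When all coefficients are given, stability is decided by the spectral radius of a matrix of Kronecker products; see Francq and Zako\"ian \cite{FZ}, Costa, Fragoso and Marques \cite{CFM} and, recently, Tai \cite{Tai}. This test does not say which explosive regimes a stable model can contain. Nor does it give coordinates for the stability region. Ravagli and Boshnakov \cite{RB} point out that, because of explosive regimes, the partial autocorrelations of the components cannot serve as such coordinates.

The first question also arises in control theory, where an unstable plant runs freely whenever a control packet is lost. For one input and independent losses of probability $\alpha$, the exact condition is $\alpha M^2<1$, where $M$ is the product of the moduli of the explosive roots; see Elia \cite{Elia} and Schenato et al.\ \cite{Schenato}. For Markov losses and general order, the criteria known to us are feasibility problems for matrix inequalities or coupled Riccati equations \cite{CFM,XX,ZSD}, and explicit conditions that are only necessary or only sufficient \cite{XMX}. The data rate theorem of You and Xie \cite{YX} concerns a different problem, in which the controller can act at every step.

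We give an exact and explicit answer. If $\tau$ is the time between visits to the remaining regimes and $\lambda_1,\dots,\lambda_n$ are the explosive roots, the decisive condition is
\[
\left[\frac{1}{\E(\lambda_i\bar\lambda_j)^{\tau}-1}\right]_{i,j=1}^n
\quad\text{is positive definite.}
\]
It is necessary even if the remaining regimes are nonlinear, heteroscedastic and dependent on the whole past. It shows that under Markov switching the moduli of the roots do not determine the answer, and that with two regimes persistence strictly lowers the tolerable frequency of the explosive one. The main step is to factor the moment equations so that two classical facts apply: Schur's product theorem, and the positivity of the entrywise reciprocal of a conditionally negative definite matrix with positive entries \cite{Schoenberg,Bapat}.

We also answer the second question. Partial autocorrelations of the \emph{process}, taken conditionally on the current regime, are free coordinates for the stability region. This extends the theorem of Barndorff-Nielsen and Schou \cite{BNS} and its periodic counterpart (see \cite{Sakai}) to random switching.

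Section \ref{SecModel} fixes the model and the problem. The results are proved in Section \ref{SecProp} and illustrated in Section \ref{SecEx}. Section \ref{SecSum} discusses their scope.

\section{Hidden Markov Mixture Autoregressive Model}\label{SecModel}

Let $\{Z_t\}_{t\ge0}$ be an irreducible Markov chain on $E=\{1,\dots,K\}$ with transition matrix $P=(\pi_{kl})$, started from its invariant law $\mu$. The HM-MAR$(K,p)$ model is
\begin{equation}\label{model}
Y_t=a_{0,Z_t}+a_{1,Z_t}Y_{t-1}+\dots+a_{p,Z_t}Y_{t-p}+\sigma_{Z_t}\varepsilon_t,\qquad t\ge1,
\end{equation}
with all $\sigma_k>0$. Put $X_t=(Y_t,\dots,Y_{t-p+1})'$. The vector $X_0$ is square integrable and, given $Z_0$, independent of the chain. The $\varepsilon_t$ are independent standard normal variables, independent of the chain and $X_0$ jointly. The MAR model is the case in which the rows of $P$ are equal.

Regime $k$ has characteristic polynomial $z^p-a_{1,k}z^{p-1}-\dots-a_{p,k}$. A root is \emph{explosive} if its modulus exceeds one. The companion matrix $A_k$ has first row $(a_{1,k},\dots,a_{p,k})$, ones on the subdiagonal and zeros elsewhere. We write $\Psi_t=A_{Z_t}\cdots A_{Z_1}$, $\|\cdot\|$ for the Frobenius norm and $\rho(\cdot)$ for the spectral radius.

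\begin{Def}
The model is \emph{stable} if $\E\|\Psi_t\|^2\to0$.
\end{Def}

The next lemma is standard \cite{FZ,CFM}.

\begin{Lem}\label{LemBasic}
In a stable model $\E\|\Psi_t\|^2$ decays geometrically, and (\ref{model}) has a stationary causal solution $Y^*$ of finite variance with $\E(Y_t-Y_t^*)^2\to0$. Conversely, if $\sup_t\E Y_t^2<\infty$, the model is stable.
\end{Lem}

\begin{proof}
On $K$-tuples of symmetric matrices define $(\mathcal TH)_k=A_k(\sum_l\pi_{lk}H_l)A_k'$. For $H_k=\mu_kI$ we have $\E\|\Psi_t\|^2=\sum_k\operatorname{tr}(\mathcal T^tH)_k$. Since $\mathcal T$ preserves the positive semidefinite order, stability is equivalent to $\rho(\mathcal T)<1$. The series obtained by iterating (\ref{model}) into the past then converges in $L^2$, and $X_t-X_t^*=\Psi_t(X_0-X_0^*)$.

For the converse, condition on the chain. Any $p$ consecutive innovations contribute a covariance of at least $cI$ to the state at the end of that block, with $c>0$ fixed. Hence $\E|X_{Np}|^2\ge c\sum_{i<N}\E\|\Psi_{ip}\|^2$, and boundedness gives stability.
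\end{proof}

Split $E$ into nonempty sets $E_1$ and $E_0$. The regimes in $E_1$ share a prescribed real polynomial
\[
\varphi(z)=z^p-a_1z^{p-1}-\dots-a_p,
\]
and those in $E_0$ are free. Let $P_{00},P_{01},P_{10},P_{11}$ be the corresponding blocks of $P$; irreducibility gives $\rho(P_{11})<1$. Put $\tau=\min\{t\ge1:Z_t\in E_0\}$. Except in Section \ref{SecRegion} we assume:
\begin{enumerate}
\item[(R)] The law of $\tau$ given $Z_0=k$ is the same for all $k\in E_0$.
\end{enumerate}
This holds whenever $E_0$ is a single state, hence for every chain with $K=2$. It holds for any $K$ when $P=\eta I+(1-\eta)\one\mu'$, and so for every MAR model. By using several states in $E_1$, one can give the explosive episodes any duration law with finite support.

Unless another initial condition is indicated, $\tau$ has the law in (R). Its generating function $f(\zeta)=\E\zeta^\tau$ satisfies
\begin{equation}\label{pgf}
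f(\zeta)\one=\zeta P_{00}\one+\zeta^2P_{01}(I-\zeta P_{11})^{-1}P_{10}\one,
\qquad |\zeta|\rho(P_{11})<1 .
\end{equation}
Every state of $E_1$ lies on some excursion from $E_0$. So for $\zeta>0$, $f(\zeta)$ is finite exactly when $\zeta\rho(P_{11})<1$.

\begin{Def}
The polynomial $\varphi$ is \emph{admissible} if the coefficients of the regimes in $E_0$ can be chosen so that (\ref{model}) is stable.
\end{Def}

Our necessary condition will apply to a much larger class of processes.

\begin{Def}\label{DefFollow}
A square integrable process $\{Y_t\}_{t\ge1-p}$ \emph{follows $\varphi$ on $E_1$} if $(X_t,Z_t)$ is adapted to a filtration $\{\mathcal G_t\}$ with $\Pr(Z_t=l\,|\,\mathcal G_{t-1})=\pi_{Z_{t-1},l}$, and there are constants $a_{0,k}$ and $c>0$ such that, for $t\ge1$,
\begin{gather*}
\E(Y_t\,|\,\mathcal G_{t-1},Z_t)=a_{0,k}+\sum_{i=1}^pa_iY_{t-i}
\quad\text{on }\{Z_t=k\},\ k\in E_1,\\
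\operatorname{Var}(Y_t\,|\,\mathcal G_{t-1},Z_t)\ge c\quad\text{almost surely.}
\end{gather*}
\end{Def}

The conditional mean on $\{Z_t\in E_0\}$ is unrestricted.

\section{Statistical Properties of the Model}\label{SecProp}

We first characterize the admissible polynomials and find the least stabilizing correction. We then specialize to two regimes, and finally parametrize the stability region.

\subsection{Explosive Regimes}

Let $\chi$ be a real monic polynomial of degree $n\ge1$ with companion matrix $A$, and let $b=(1,0,\dots,0)'\in\R^n$. Consider the commutative algebras
\[
\mathcal A=\R[z]/(\chi(z)),\qquad \mathcal B=\R[z,w]/(\chi(z),\chi(w)),
\]
and put $\zeta=zw$. The vectors $b,Ab,\dots,A^{n-1}b$ form a basis. Therefore $g\mapsto g(A)b$ identifies $\mathcal A$ with $\R^n$, and $g(z)h(w)\mapsto g(A)bb'h(A)'$ identifies $\mathcal B$ with the space of real $n\times n$ matrices. The constant $1\in\mathcal B$ is the matrix $bb'$, and $\zeta T$ is $ATA'$.

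A product of two elements of $\mathcal B$, a reciprocal $1/T$ and an exponential $e^T$ are always taken in the algebra $\mathcal B$. We write $T\succeq0$ or $T\succ0$ if the matrix $T$ is symmetric and positive semidefinite or positive definite. Three elementary facts will be used.
\begin{enumerate}
\item[(F1)] $T\succeq0$ if and only if $T$ is a sum of terms $g(z)g(w)$. Hence products of such elements are again $\succeq0$; this is Schur's theorem. In particular, if $T\succeq c$ for a constant $c>0$ and $H\succ0$, then $TH\succeq cH\succ0$.
\item[(F2)] The eigenvalues of multiplication by $T$ are the numbers $T(\lambda,\bar\nu)$, where $\lambda,\nu$ are roots of $\chi$.
\item[(F3)] Let $m_\lambda$ be the multiplicity of $\lambda$. The \emph{Pick matrix} of a symmetric $T$,
\[
\big[\partial_z^i\partial_w^jT(\lambda,\bar\nu)\big]_{(\lambda,i),(\nu,j)},
\qquad 0\le i<m_\lambda,\quad 0\le j<m_\nu,
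\]
is congruent to $T$, because the confluent Vandermonde matrix is invertible. So it is positive definite if and only if $T\succ0$.
\end{enumerate}
If $|\lambda|^2\rho(P_{11})<1$ for all roots, the series $f(\zeta)$ converges in $\mathcal B$. If $f(\zeta)-1$ is also invertible, Leibniz's rule shows that the Pick matrix of its reciprocal can be computed from the ordinary function $1/(f(zw)-1)$.

The first lemma is a strict form of the reciprocal property in \cite{Schoenberg,Bapat}, allowing repeated roots.

\begin{Lem}\label{LemRecip}
Let $B=u(z)+u(w)-Q$, where $u\in\mathcal A$ and $Q\succeq c\zeta$ for some $c>0$.
\begin{enumerate}
\item[i.] If $B(\lambda,\bar\lambda)\ge0$ for all roots, then $\Re B(\lambda,\bar\nu)>0$ for all roots $\lambda\ne\nu$.
\item[ii.] If $B(\lambda,\bar\lambda)>0$ for all roots, then $B$ is invertible and $1/B\succ0$.
\end{enumerate}
\end{Lem}

\begin{proof}
Write $Q=czw+\sum_jg_j(z)g_j(w)$. The terms containing $u$ cancel in
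\[
2\Re B(\lambda,\bar\nu)-B(\lambda,\bar\lambda)-B(\nu,\bar\nu)
=c|\lambda-\nu|^2+\sum_j|g_j(\lambda)-g_j(\nu)|^2,
\]
which proves the first part. In the second part all eigenvalues in (F2) therefore have positive real part, so
\[
\frac1B=\int_0^\infty e^{-tB}\,dt=\int_0^\infty e^{-tu(z)}e^{-tu(w)}e^{tQ}\,dt .
\]
By (F1), $e^{tQ}\succeq\sum_{j<n}(tc)^j\zeta^j/j!\succ0$ for $t>0$. Multiplication by $e^{-tu(z)}e^{-tu(w)}$ is a congruence by the invertible matrix $e^{-tu(A)}$. Thus the integrand is positive definite.
\end{proof}

\begin{Lem}\label{LemMoment}
Let $Y$ follow $\varphi$ on $E_1$ with $\sup_t\E Y_t^2<\infty$, and let $\chi$ divide $\varphi$. Then $|\lambda|^2\rho(P_{11})<1$ for every root of $\chi$. Moreover there are $T,Q\in\mathcal B$, $u\in\mathcal A$ and $c'>0$ such that
\begin{equation}\label{factor}
(f(\zeta)-1)\,T=u(z)+u(w)-Q,\qquad T\succeq c',\qquad Q\succeq c'\zeta .
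\end{equation}
\end{Lem}

\begin{proof}
Write $\varphi=\chi\omega$ with $\omega(z)=\sum_{j=0}^{p-n}\omega_jz^{p-n-j}$, and put
\begin{equation}\label{xi}
W_t=\sum_j\omega_jY_{t-j},\qquad \xi_t=(W_t,\dots,W_{t-n+1})'\in\R^n=\mathcal A .
\end{equation}
Then $\xi_t=z\xi_{t-1}+d_t$, where $d_t=Y_t-\sum_ia_iY_{t-i}$. Split $d_t=h_t+e_t$ with $h_t=\E(d_t\,|\,\mathcal G_{t-1},Z_t)$.

To remove the intercepts, subtract from $\xi_t$ and $h_t$ their conditional means given $Z_0,\dots,Z_t$, and call the results $\tilde\xi_t$ and $\tilde h_t$. Given $Z_{t-1}$, the state $Z_t$ is independent of $\mathcal G_{t-1}$. So conditioning on $Z_t$ as well does not change the conditional mean of $\xi_{t-1}$, and
\[
\tilde\xi_t=z\tilde\xi_{t-1}+\tilde h_t+e_t,\qquad \tilde h_t=0\ \text{ on }\{Z_t\in E_1\}.
\]
Define
\begin{gather*}
T_{k,t}=\E[\tilde\xi_t(z)\tilde\xi_t(w);Z_t=k],\qquad s_{k,t}=\E[e_t^2;Z_t=k]\ge c\mu_k,\\
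u_{k,t}=-\E[\tilde h_t(z\tilde\xi_{t-1}+\tilde h_t/2);Z_t=k].
\end{gather*}
Since $\E(e_t\,|\,\mathcal G_{t-1},Z_t)=0$, expanding the product gives $T_{k,t}\succeq s_{k,t}$ and
\[
T_{k,t}=\zeta\sum_l\pi_{lk}T_{l,t-1}+s_{k,t}-u_{k,t}(z)-u_{k,t}(w).
\]
All terms are bounded in $t$. Average over $t\le N$ and let $N\to\infty$ along a subsequence on which the averages converge. This gives
\begin{equation}\label{balance}
T_k=\zeta\sum_l\pi_{lk}T_l+s_k-u_k(z)-u_k(w),
\end{equation}
where $T_k\succeq s_k$, the $s_k$ are positive constants, and $u_k=0$ for $k\in E_1$.

Evaluate (\ref{balance}) at $(\lambda,\bar\lambda)$. The positive row vector $x=(T_k(\lambda,\bar\lambda))_{k\in E_1}$ satisfies $x>|\lambda|^2xP_{11}$ in every coordinate. Hence $|\lambda|^2\rho(P_{11})<1$.

Let $T_{(i)}$ and $s_{(i)}$ be the row vectors indexed by $E_i$. We can now solve the equations for $E_1$ by a convergent geometric series:
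\[
T_{(1)}=(\zeta T_{(0)}P_{01}+s_{(1)})(I-\zeta P_{11})^{-1}.
\]
Insert this in (\ref{balance}), sum over $k\in E_0$ and use (\ref{pgf}). We obtain the identity in (\ref{factor}) with $T=\sum_{k\in E_0}T_k$, $u=\sum_ku_k$ and
\[
Q=s_{(0)}\one+\zeta\,s_{(1)}(I-\zeta P_{11})^{-1}P_{10}\one .
\]
This is a power series in $\zeta$ with nonnegative coefficients. The coefficient of $\zeta$ is positive because $P_{10}\neq0$.
\end{proof}

The next lemma constructs the stabilizing regime. In matrix terms, its element $C$ is the solution of the linear equation
\begin{equation}\label{linear}
\E[A^\tau C(A')^\tau]-C=bb' .
\end{equation}

\begin{Lem}\label{LemBuild}
Suppose that every root of $\chi$ satisfies $|\lambda|>1$ and $|\lambda|^2\rho(P_{11})<1$, and that $C=1/(f(\zeta)-1)$ exists and is positive definite. Define $\theta\in\R^n$ and $\gamma$ by
\begin{equation}\label{theta}
(C+bb')\theta=b,\qquad \gamma=\theta'b .
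\end{equation}
Then $0<\gamma<1$, and the model of order $n$ with companion matrix $A$ on $E_1$ and $(I-b\theta')A$ on $E_0$ is stable.
\end{Lem}

\begin{proof}
By (\ref{theta}), $\gamma(1-\gamma)=\theta'C\theta>0$. Put $J=I-b\theta'$. The matrix $JA$ differs from $A$ only in its first row, so it is a companion matrix. The map
\[
\mathcal L(H)=J\,\E[A^\tau H(A')^\tau]\,J'
\]
preserves the semidefinite order. By (\ref{linear}) and (\ref{theta}),
\[
\mathcal L(C)=J(C+bb')J'=C-(1-\gamma)bb' .
\]
Iteration gives $\sum_{j\ge0}\mathcal L^j(bb')\preceq C/(1-\gamma)$.

For large $N$, the range $U$ of $H_N=\sum_{j<N}\mathcal L^j(bb')$ contains $b$ and is invariant under $JA^m$ whenever $\Pr(\tau=m)>0$. Since $JA^mx-A^mx$ is a multiple of $b$, it is invariant under these $A^m$ too. So the span of $\{xy':x,y\in U\}$ contains $bb'$ and is invariant under the invertible map $H\mapsto\E[A^\tau H(A')^\tau]-H$. It must then contain $C$. As $C\succ0$, we get $U=\R^n$ and $H_N\succ0$. Every $H\succeq0$ is dominated by a multiple of $H_N$, so $\sum_j\mathcal L^j(H)$ converges.

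Let $t_0<t_1<\cdots$ be the times $t\ge1$ with $Z_t\in E_0$. By (R) and the strong Markov property, their increments are independent copies of $\tau$, independent of $t_0$. Since $\Psi_{t_0}=JA^{t_0}$ and $\Psi_{t_j}=JA^{t_j-t_{j-1}}\Psi_{t_{j-1}}$,
\[
\sum_{t\ge0}\E\|\Psi_t\|^2\le\E\sum_{i<t_0}\|A^i\|^2
+\Big(\E\sum_{i<\tau}\|A^i\|^2\Big)\sum_{j\ge0}\operatorname{tr}\mathcal L^j\big(\E\Psi_{t_0}\Psi_{t_0}'\big).
\]
The tails of $t_0$ and $\tau$ are $O(x^i)$ for every $x>\rho(P_{11})$. By the assumption on the roots, the right side is finite.
\end{proof}

\begin{Theo}\label{TheoMain}
Under (R), the following statements are equivalent.
\begin{enumerate}
\item[(a)] $\varphi$ is admissible.
\item[(b)] Some process that follows $\varphi$ on $E_1$ has $\sup_t\E Y_t^2<\infty$.
\item[(c)] The roots of $\varphi$ satisfy three conditions:
\begin{enumerate}
\item[i.] $f(|\lambda|^2)<\infty$ for every root $\lambda$;
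\item[ii.] $f(\lambda\bar\nu)\ne1$ for all roots $\lambda\ne\nu$ of modulus at least one;
\item[iii.] the Pick matrix of $1/(f(zw)-1)$ at the explosive roots, if there are any, is positive definite. For simple roots this matrix is
\[
\left[\frac1{f(\lambda_i\bar\lambda_j)-1}\right]_{i,j=1}^n .
\]
\end{enumerate}
\end{enumerate}
When they hold, one polynomial can be used for all regimes in $E_0$.
\end{Theo}

\begin{proof}
Lemma \ref{LemBasic} shows that (a) implies (b).

Assume (b). Lemma \ref{LemMoment} with $\chi=\varphi$ gives condition i. For a factor $\chi$ of $\varphi$, let $B$ denote either side of the identity (\ref{factor}). Then
\[
B(\lambda,\bar\lambda)=(f(|\lambda|^2)-1)\,T(\lambda,\bar\lambda)
\]
is zero if $|\lambda|=1$ and positive if $|\lambda|>1$. First let $\chi$ collect the roots of modulus at least one. By the first part of Lemma \ref{LemRecip}, $B(\lambda,\bar\nu)\ne0$ for $\lambda\neq\nu$, which gives ii. Next let $\chi$ collect the explosive roots. By the second part, $B$ is invertible and $1/B\succ0$. Then $f(\zeta)-1$ is invertible, and by (F1)
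\[
\frac1{f(\zeta)-1}=T\cdot\frac1B\succ0 .
\]
By (F3) this is iii.

Assume (c). Write $\varphi=\chi\omega$, where $\chi$, of degree $n$, collects the roots of modulus at least one. If $n=0$, use $\varphi$ in every regime. Otherwise we first find a monic $\psi$ of degree $n$ such that $\chi$ on $E_1$ and $\psi$ on $E_0$ form a stable model. If $\chi$ has no root of modulus one, Lemma \ref{LemBuild} provides it.

If there are such roots, take $s>1$ and consider the Pick matrix of $1/(f(s^2zw)-1)$ at the roots of $\chi$, divided into blocks $(\lambda,\nu)$. Let $s\downarrow1$. By i and ii, all blocks converge except the diagonal ones with $|\lambda|=1$. By iii, the submatrix belonging to the explosive roots has a positive definite limit. Near $\zeta=1$, the function $1/(f(\zeta)-1)$ differs from $1/((\zeta-1)\E\tau)$ by an analytic function. So a diagonal block with $|\lambda|=1$ is a bounded matrix plus
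\[
\frac1{\E\tau}\sum_{j\ge1}s^{-2j}v_jv_j^*,\qquad
v_j=\big(\partial_z^iz^{-j}\big|_{z=\lambda}\big)_{0\le i<m_\lambda}.
\]
For $x\ne0$, $|x^*v_j|$ is the modulus of a nonzero polynomial in $j$, so $\sum_j|x^*v_j|^2=\infty$. By monotonicity in $s$ and compactness of the unit sphere, the smallest eigenvalue of the block tends to infinity. Taking the Schur complement of the explosive submatrix, we see that the whole matrix is positive definite for $s$ close to one.

Thus Lemma \ref{LemBuild} applies to $\chi_s(z)=s^n\chi(z/s)$ and gives a polynomial $\psi_s$ for $E_0$. Put $\psi(z)=s^{-n}\psi_s(sz)$. The solutions of the homogeneous recursion for $(\chi,\psi)$ are $s^{-t}$ times those for $(\chi_s,\psi_s)$, so $(\chi,\psi)$ is stable.

Finally use $\psi\omega$ on $E_0$ and $\varphi=\chi\omega$ on $E_1$. If $Y$ solves the homogeneous recursion of this model from a fixed initial state, then $W$ in (\ref{xi}) solves that of $(\chi,\psi)$. So $W_t$ decays geometrically in $L^2$. All roots of $\omega$ lie inside the unit circle. Inverting the filter (\ref{xi}) and using Minkowski's inequality shows that $Y_t$ decays geometrically in $L^2$ as well. This proves (a).
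\end{proof}

\begin{Rem}
Every controllable single-input pair is similar to a companion pair $(A,b)$. So (c) is necessary and sufficient for mean square stabilizability of
\[
x_t=Ax_{t-1}+1_{\{Z_t\in E_0\}}\,b\,h_t .
\]
Since one gain serves all of $E_0$, the controller need not know the channel state. The scaling in the proof also gives the best attainable rate: for $s>0$, one can achieve $\E\|\Psi_t\|^2=o(s^{2t})$ if and only if the numbers $\lambda/s$ satisfy (c).
\end{Rem}

The regime of Lemma \ref{LemBuild} departs from $\varphi$ as little as stability allows.

\begin{Theo}\label{TheoLeast}
Let $\varphi$ be admissible, with explosive factor $\chi\ne1$ and no root of modulus one. Let $\xi_t$, $\theta$ and $\gamma$ be given by (\ref{xi}) and (\ref{theta}). Suppose that
\[
Y_t=\sum_{i=1}^pa_iY_{t-i}+h_t+\sigma\varepsilon_t,\qquad \sup_t\E Y_t^2<\infty,
\]
where $h_t$ is a function of $X_0$, $Z_0,\dots,Z_t$ and $\varepsilon_1,\dots,\varepsilon_{t-1}$ that vanishes when $Z_t\in E_1$. Then
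\begin{equation}\label{least}
\liminf_{N\to\infty}\frac1N\sum_{t=1}^N\E h_t^2\ \ge\
\frac{\sigma^2}{(1-\gamma)\E\tau}\sum_{j\ge0}(\theta'A^{-j}b)^2 .
\end{equation}
Equality holds for the stable HM-MAR model with $h_t=-\theta'A\xi_{t-1}$ on $\{Z_t\in E_0\}$.
\end{Theo}

\begin{proof}
Define quadratic forms on $\mathcal A$ by
\[
V(g)=\frac{\theta'g(A)\,C\,g(A)'\theta}{1-\gamma},\qquad
U_k(g)=\E[V(z^\tau g)\,|\,Z_0=k].
\]
For $k\in E_0$, (\ref{linear}) shows that $U_k$ is obtained from $V$ by replacing $C$ with $C+bb'$. Using (\ref{theta}), for real $h$ and $k\in E_0$ we find
\[
h^2+U_k(g+h)=V(g)+\frac{(h+\theta'g(A)b)^2}{1-\gamma}.
\]
Conditioning on the first step of the chain gives
\[
U_l(g)=\sum_{k\in E_0}\pi_{lk}V(zg)+\sum_{k\in E_1}\pi_{lk}U_k(zg).
\]
Since $\xi_t=z\xi_{t-1}+h_t+\sigma\varepsilon_t$, these two identities yield
\begin{multline*}
\E h_t^2+\E U_{Z_t}(\xi_t)-\E U_{Z_{t-1}}(\xi_{t-1})\\
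=\sigma^2\sum_k\mu_kU_k(1)+\frac{\E[(h_t+\theta'A\xi_{t-1})^2;Z_t\in E_0]}{1-\gamma}.
\end{multline*}
On averaging over $t$, the bounded telescoping terms disappear. The last term is nonnegative. It vanishes for the stated model, which is the stable model constructed in the proof of Theorem \ref{TheoMain}.

It remains to compute the constant. From the stationary start, the first visit to $E_0$ at a positive time occurs at $j$ with probability $\Pr(\tau\ge j)/\E\tau$. This law has generating function $\zeta(f(\zeta)-1)/((\zeta-1)\E\tau)$. Its product with $C$ is $\sum_{j\ge0}\zeta^{-j}/\E\tau$. Hence $\sigma^2\sum_k\mu_kU_k(1)$ is the right side of (\ref{least}).
\end{proof}

\subsection{Persistence}

Let $K=2$ and $E_1=\{1\}$. Write $\pi=\pi_{11}$ and $\eta=\pi_{11}-\pi_{21}$. Then $\eta$ is the lag-one autocorrelation of the chain, $\pi=\mu_1+\eta\mu_2$, and $\eta=0$ is the MAR model. From (\ref{pgf}),
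\begin{equation}\label{two}
\frac1{f(\zeta)-1}=\frac{1-\pi\zeta}{(\zeta-1)(1-\eta\zeta)}
=\frac{\mu_2}{\zeta-1}-\frac{\mu_1}{1-\eta\zeta}.
\end{equation}
Together with Theorem \ref{TheoMain}, this settles every two-regime model. For $\eta\ge0$ the answer is a single threshold.

\begin{Theo}\label{TheoTwo}
Let $K=2$ and $\eta\ge0$. Let $\chi\neq1$ be the explosive factor of $\varphi$, $A$ its companion matrix, $r=\rho(A)$ and $M=|\det A|$. If $\eta r^2\ge1$, then $\varphi$ is not admissible. If $\eta r^2<1$, put
\[
G_-=\sum_{j\ge1}A^{-j}bb'(A')^{-j},\qquad G_\eta=\sum_{j\ge0}\eta^jA^jbb'(A')^j,
\]
and $\Lambda(\eta)=\max_{x\ne0}x'G_\eta x/x'G_-x$. Then $\varphi$ is admissible if and only if
\begin{equation}\label{threshold}
\mu_1<\frac1{1+\Lambda(\eta)} .
\end{equation}
The threshold equals $M^{-2}$ at $\eta=0$ and is strictly decreasing in $\eta$.
\end{Theo}

\begin{proof}
Condition i of Theorem \ref{TheoMain} reads $\pi r^2<1$. Since $\pi\ge\eta$, the first claim follows.

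Let $\eta r^2<1$. In $\mathcal B$ we have $G_-=1/(\zeta-1)\succ0$ and $G_\eta=1/(1-\eta\zeta)$. By (\ref{two}), admissibility implies $\mu_2G_--\mu_1G_\eta\succ0$, which is (\ref{threshold}). Conversely, suppose this matrix is positive definite. Evaluating it at $(\lambda,\bar\lambda)$ and using the second equality in (\ref{two}) gives $\pi|\lambda|^2<1$. So i holds, and then iii holds. For roots $\lambda\ne\nu$ of modulus at least one, $\lambda\bar\nu\ne1$ and $|\eta\lambda\bar\nu|<1$, so ii holds too.

Taking determinants in $AG_-A'=G_-+bb'$ gives $M^2=1+\Lambda(0)$. Finally, $G_{\eta'}-G_\eta\succ0$ for $\eta'>\eta$, because $Ab,\dots,A^nb$ span $\R^n$.
\end{proof}

At $\eta=0$ we recover the bound of \cite{Elia,Schenato}. At every order, a persistent two-regime HM-MAR model has a strictly lower threshold than the MAR model with the same explosive regime.

\subsection{Stability Region}\label{SecRegion}

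Now $P$ is any irreducible matrix, no regime is prescribed, and (R) is not assumed. Put
\[
q_{kl}=\Pr(Z_{t-1}=l\,|\,Z_t=k)=\mu_l\pi_{lk}/\mu_k .
\]
For the stationary solution of a stable model, let $R_k^{(j)}$ be the second moment matrix of $(1,Y_t,\dots,Y_{t-j})$ given $Z_t=k$, with $R_k^{(-1)}=(1)$. Under the same conditional law, let $m_k$ and $v_k$ be the mean and variance of $Y_t$. Let $\kappa_{j,k}$ be the correlation of $Y_t$ and $Y_{t-j}$ after linear regression on $1,Y_{t-1},\dots,Y_{t-j+1}$.

\begin{Def}
A family of positive definite matrices $R_k^{(j)}$ of size $j+2$, for $k\in E$ and $-1\le j\le p$, is \emph{consistent} if $R_k^{(-1)}=(1)$ and, for $j\ge0$:
\begin{enumerate}
\item[i.] deleting the last row and column of $R_k^{(j)}$ gives $R_k^{(j-1)}$;
\item[ii.] deleting its second row and column gives $\sum_lq_{kl}R_l^{(j-1)}$.
\end{enumerate}
\end{Def}

The formulas for $(m,v,\kappa)$ make sense for every consistent family. The next proof uses the one-entry completion step familiar from \cite{DG}.

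\begin{Lem}\label{LemBox}
The map from consistent families to $(m,v,\kappa)$ is a bijection onto $\R^K\times(0,\infty)^K\times(-1,1)^{Kp}$, and its inverse is continuous.
\end{Lem}

\begin{proof}
At level $0$, choosing $R_k^{(0)}$ amounts to choosing $m_k\in\R$ and $v_k>0$. Suppose the levels below $j\ge1$ have been chosen. The two rules prescribe two principal submatrices of $R_k^{(j)}$. Both are positive definite, the second as an average of positive definite matrices. They agree on their overlap, where both equal $\sum_lq_{kl}R_l^{(j-2)}$.

Only the entry belonging to $(Y_t,Y_{t-j})$ remains free. The Schur complement of the overlap is a $2\times2$ matrix with known positive diagonal. Its off-diagonal entry is the free entry minus a known number, and its correlation coefficient is $\kappa_{j,k}$. So the positive definite completions correspond one to one to $\kappa_{j,k}\in(-1,1)$, separately for each $k$. The construction uses only rational operations and square roots of positive numbers.
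\end{proof}

\begin{Theo}\label{TheoBox}
For every $K$, $p\ge1$ and irreducible $P$, the map $(a,\sigma)\mapsto(m,v,\kappa)$ is a homeomorphism from the set of all stable HM-MAR$(K,p)$ models onto
\[
\R^K\times(0,\infty)^K\times(-1,1)^{Kp}.
\]
Its inverse is obtained by building $R_k^{(p)}$ as in Lemma \ref{LemBox} and regressing the second coordinate on the others. In particular $\sigma_k^2=v_k\prod_{j=1}^p(1-\kappa_{j,k}^2)$.
\end{Theo}

\begin{proof}
The moment matrices of a stable model are positive definite, since $(Y_t,\dots,Y_{t-p})$ has a density given the chain. They are consistent, since the observations before $t$ are independent of $Z_t$ given $Z_{t-1}$. By (\ref{model}), the regression in $R_k^{(p)}$ has coefficients $a_{0,k},\dots,a_{p,k}$ and residual variance $\sigma_k^2$. With Lemma \ref{LemBox}, this proves injectivity. The product formula is the usual one for successive regressions.

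Conversely, take a consistent family and define $(a,\sigma)$ by these regressions. Start (\ref{model}) so that $(1,X_0')$ has moment matrix $R_k^{(p-1)}$ given $Z_0=k$. Given $Z_1=k$, its moment matrix is then $\sum_lq_{kl}R_l^{(p-1)}$. By rule ii and the definition of $(a,\sigma)$, the vector $(1,Y_1,X_0')$ has moment matrix $R_k^{(p)}$ given $Z_1=k$. By rule i, $(1,X_1')$ again has moment matrix $R_k^{(p-1)}$. By induction these moments are the same for all $t$. Lemma \ref{LemBasic} shows that the model is stable and that its stationary solution has the given moments.

The inverse map is thus a continuous injection of an open subset of $\R^{K(p+2)}$ into $\R^{K(p+2)}$, and its image is the stability region. By invariance of domain it is a homeomorphism onto that region.
\end{proof}

\begin{Rem}
The box does not depend on $P$. Any prior or numerical search on it, combined with any choice of irreducible $P$, produces only stable models, and every stable model is represented. Explosive regimes arise through the variances: for $p=1$ and zero means, $a_{1,k}=\kappa_{1,k}(v_k/\sum_lq_{kl}v_l)^{1/2}$.
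\end{Rem}

\section{Examples}\label{SecEx}

Let $K=2$, $\eta=1/4$ and $\varphi(z)=z^2-az+2$ with $a^2\le8$. Both roots have modulus $\sqrt2$ for every such $a$, so independent switching tolerates this regime exactly when $\mu_1<1/4$.

For $a^2<8$ and $\pi<1/2$, conditions ii and iii of Theorem \ref{TheoMain} reduce to $|f(\lambda^2)-1|>f(2)-1$. For real $x$ we have $|1-x\lambda^2|^2=(1-2x)^2+x(8-a^2)$. With (\ref{two}), the criterion becomes
\[
\pi<\frac12,\qquad \frac{\pi}{(1-2\pi)^2}<10-a^2 .
\]
The Pick matrix with derivatives gives the same inequalities at $a^2=8$. Since $\mu_1=(4\pi-1)/3$, we obtain Table \ref{Tab}. It shows that no criterion using only the moduli of the roots can be exact under Markov switching.

\begin{table}[ht]
\centering
\caption{Critical frequency $\mu_1$ of the regime $z^2-az+2$}\label{Tab}
\begin{tabular}{lcccc}
\hline
$a^2$ & $0$ & $4$ & $7$ & $8$\\
\hline
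MAR, $\eta=0$ & $1/4$ & $1/4$ & $1/4$ & $1/4$\\
HM-MAR, $\eta=1/4$ & $1/5$ & $1/6$ & $1/9$ & $(5-\sqrt{17})/12\approx0.073$\\
\hline
\end{tabular}
\end{table}

For $a=2$, the matrices of Theorem \ref{TheoTwo} are
\[
G_-=\frac15\begin{pmatrix}3&2\\2&3\end{pmatrix},\qquad
G_{1/4}=\frac15\begin{pmatrix}12&4\\4&3\end{pmatrix},
\]
and $\Lambda(1/4)=5$, in agreement with the table. Take $\pi_{11}=1/3$ and $\pi_{21}=1/12$, so that $\mu_1=1/9$. Then
\[
C=\frac1{15}\begin{pmatrix}4&4\\4&7\end{pmatrix},\qquad \theta=\frac1{39}\begin{pmatrix}35\\-20\end{pmatrix}.
\]
Lemma \ref{LemBuild} pairs the explosive coefficients $(2,-2)$ with $(28/39,-8/39)$. The least mean square correction (\ref{least}) is $3280\sigma^2/351$.

Condition ii cannot be dropped. For $\pi_{11}=0$ and $\pi_{21}=1/2$ we have $f(\zeta)=(\zeta+\zeta^2)/2$ and $f(-2)=1$. So $z+2$ is admissible, while $(z+2)(z-1)$ is not.

\section{Summary and discussions}\label{SecSum}

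Whether an explosive autoregressive regime can occur in a series of bounded variance is decided by its roots and by the law of the return time to the other regimes, through one Pick matrix. The criterion holds at every order. When it fails, higher order and nonlinearity in the other regimes do not help. When it holds and there are no unit roots, the linear equations (\ref{linear}) and (\ref{theta}) give the least stabilizing correction, so no coupled Riccati equation has to be solved. For any irreducible chain, the stable models form a box in the regime-wise means, variances and partial autocorrelations.

Theorem \ref{TheoMain} covers all models with two regimes. With more regimes it requires (R) and a single prescribed polynomial. Both are used to obtain the factorization (\ref{factor}), and we do not know a comparable formula when they are dropped. The corresponding questions for moments other than the second are also left open.

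\begin{thebibliography}{99}

\bibitem{AR} S.~H. Alizadeh and S.~Rezakhah, \emph{Hidden Markov mixture autoregressive models: stability and moments}, arXiv:1105.1212 (2011).

\bibitem{Bapat} R.~B. Bapat, \emph{Multinomial probabilities, permanents and a conjecture of Karlin and Rinott}, Proc. Amer. Math. Soc. \textbf{102} (1988).

\bibitem{BNS} O.~Barndorff-Nielsen and G.~Schou, \emph{On the parametrization of autoregressive models by partial autocorrelations}, J. Multivariate Anal. \textbf{3} (1973).

\bibitem{CFM} O.~L.~V. Costa, M.~D. Fragoso and R.~P. Marques, \emph{Discrete-Time Markov Jump Linear Systems}, Springer, 2005.

\bibitem{DG} H.~Dym and I.~Gohberg, \emph{Extensions of band matrices with band inverses}, Linear Algebra Appl. \textbf{36} (1981).

\bibitem{Elia} N.~Elia, \emph{Remote stabilization over fading channels}, Systems Control Lett. \textbf{54} (2005).

\bibitem{FZ} C.~Francq and J.-M. Zako\"ian, \emph{Stationarity of multivariate Markov-switching ARMA models}, J. Econometrics \textbf{102} (2001).

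\bibitem{HPS} S.~G. Hall, Z.~Psaradakis and M.~Sola, \emph{Detecting periodically collapsing bubbles: a Markov-switching unit root test}, J. Appl. Econometrics \textbf{14} (1999).

\bibitem{Hamilton} J.~D. Hamilton, \emph{A new approach to the economic analysis of nonstationary time series and the business cycle}, Econometrica \textbf{57} (1989).

\bibitem{LMR} N.~D. Le, R.~D. Martin and A.~E. Raftery, \emph{Modeling flat stretches, bursts, and outliers in time series using mixture transition distribution models}, J. Amer. Statist. Assoc. \textbf{91} (1996).

\bibitem{RB} D.~Ravagli and G.~N. Boshnakov, \emph{Bayesian analysis of mixture autoregressive models covering the complete parameter space}, arXiv:2006.11041 (2020).

\bibitem{Sakai} H.~Sakai, \emph{Circular lattice filtering using Pagano's method}, IEEE Trans. Acoust. Speech Signal Process. \textbf{30} (1982).

\bibitem{Schenato} L.~Schenato, B.~Sinopoli, M.~Franceschetti, K.~Poolla and S.~S. Sastry, \emph{Foundations of control and estimation over lossy networks}, Proc. IEEE \textbf{95} (2007).

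\bibitem{Schoenberg} I.~J. Schoenberg, \emph{Metric spaces and positive definite functions}, Trans. Amer. Math. Soc. \textbf{44} (1938).

\bibitem{Tai} W.~Tai, \emph{Spectral characterisation of covariance existence in Markov-switching affine recurrences}, arXiv:2607.09994 (2026).

\bibitem{WL} C.~S. Wong and W.~K. Li, \emph{On a mixture autoregressive model}, J. R. Stat. Soc. Ser. B \textbf{62} (2000).

\bibitem{XX} L.~Xie and L.~Xie, \emph{Stability analysis of networked sampled-data linear systems with Markovian packet losses}, IEEE Trans. Automat. Control \textbf{54} (2009).

\bibitem{XMX} L.~Xu, Y.~Mo and L.~Xie, \emph{Distributed consensus over Markovian packet loss channels}, arXiv:1810.03314 (2018).

\bibitem{YX} K.~You and L.~Xie, \emph{Minimum data rate for mean square stabilizability of linear systems with Markovian packet losses}, IEEE Trans. Automat. Control \textbf{56} (2011).

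\bibitem{ZSD} Y.~Zacchia Lun, F.~Smarra and A.~D'Innocenzo, \emph{Optimal control over Markovian wireless communication channels under generalized packet dropout compensation}, Automatica \textbf{176} (2025), 112240.

\end{thebibliography}

\end{document}
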